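\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prb}[thm]{Problem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\He}{\mathbf{He}}

\title{Exact LMI Conditions for Sampled-Data State Observation\\ with Finite-Memory Gains over Lossy Round-Robin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the observation of a detectable continuous-time linear plant whose $p$ samplers take turns on a channel with boundedly many successive dropouts. Tadenuma, Ogura and Sugimoto gave sufficient linear matrix inequalities (LMIs) for this problem. We let their gains depend also on the last $m$ dropout counts. Under the invertibility condition already needed for their gain formula, we give an explicit $m$ for which the resulting LMIs are feasible if and only if a convergent estimator of any kind exists. We prove feasibility for every sampling period outside an explicit discrete set, which extends the Kalman--Ho--Narendra criterion to lossy channels. Moreover, outside a discrete set of periods, $m=p(\nu-1)$ suffices, where $\nu$ is the largest number of unstable modes seen by one sampler. As soon as dropouts are possible, this value cannot be lowered in general.
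\end{abstract}

\section{Introduction}

In a networked control system, the sensors often share one unreliable channel. A round-robin protocol prevents collisions, but the observer then sees one output at a time, at instants made irregular by packet dropouts. \citet{Tadenuma2018} proposed for this situation an observer whose gain depends on the active sampler and on the number of dropouts since the last reception. Their main theorem gives linear matrix inequalities (LMIs) that are sufficient for convergence. It does not say when the LMIs are feasible, and the authors left their conservativeness as an open problem. \citet{Sferlazza2021} later obtained necessary and sufficient conditions for round-robin observers with fixed sampling intervals, and sufficient conditions when the intervals vary. \citet{Sakha2026} designed switching gains for a prescribed schedule.

More general theories also bear on the problem. \citet{Lee2006} and \citet{Lee2009} showed that gains depending on a finite part of the switching history lead to nonconservative families of LMIs, without an a priori bound on the length of the history. \citet{Babaali2003} proved that pathwise observability of switched systems is decidable, with a recursively defined horizon. \citet{Jungers2018} used Skolem's theorem to decide observability and detectability under data losses; their bound on the period to be searched depends on the arithmetic of the matrix entries. \citet{Park2013} showed that, under random losses, the critical eigenvalues are those whose ratios are roots of unity. \citet{Wang2011} proved observability under irregular sampling when the samples are dense enough relative to the frequencies of the plant. These results do not give, for a general plant and a given dropout bound, a counterpart of the classical list of pathological sampling periods \citep{Kalman1963}. Nor do they determine how much history the gains need.

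In this paper, we address both questions for the LMIs of \citet{Tadenuma2018}, extended so that the gains remember $m$ past dropout counts. The use of such gains is due to the works of Lee et al.\ cited above. Our contributions, for detectable plants and bounded dropouts, are the following. First, when the integral of the plant's transition matrix over one period is invertible, one explicit value of $m$ makes the LMIs necessary and sufficient for the existence of any estimator. Second, the LMIs are feasible, with a binomial bound on $m$, unless a ratio of two sampled unstable eigenvalues is a root of unity of small order. Our threshold is linear in the dropout bound and quadratic in the number of unstable modes. Third, we determine the worst-case memory that is needed when a discrete set of periods is excluded. The lower bound shows that, for some plants, no design method can succeed with the original gains although gains with memory do. We also prove that the original LMIs are feasible for all sufficiently short periods.

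Section~\ref{sec:problem} describes the observer. Section~\ref{sec:design} contains the results and their proofs, and Section~\ref{sec:examples} works out two examples.

\subsection*{Notations}

We write $\N=\{0,1,\dots\}$ and $\He(M)=M+M^\top$. The relations $\prec$ and $\preceq$ refer to definiteness, and $*$ stands for a block determined by symmetry. The matrix $J_r$ is the $r\times r$ nilpotent Jordan block with ones above the diagonal, $e_j$ is the $j$th unit vector, and $\varphi$ is Euler's totient function. A set of periods is called \emph{discrete} if it has finitely many points in each bounded interval.

We will use the following two known results.

\begin{lem}[Skolem--Mahler--Lech; \citealp{Lech1953}]\label{lem:sml}
Let $f(s)=\sum_j a_j(s)z_j^s$ be a finite sum, where the $a_j$ are complex polynomials and the $z_j$ are nonzero complex numbers. There exist $N\ge1$ and $R\subset\{0,\dots,N-1\}$ such that, for all large integers $s$, $f(s)=0$ if and only if $(s\bmod N)\in R$.
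\end{lem}

\begin{lem}[Elimination lemma; \citealp{Gahinet1994}]\label{lem:elim}
Let $\Psi$ be symmetric. There exists $X$ with $\Psi+\He(U^\top XV)\prec0$ if and only if $\Psi$ is negative definite on both $\ker U$ and $\ker V$.
\end{lem}

\section{Problem Formulation}\label{sec:problem}

The plant is
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
where $x(t)\in\R^n$ and $C$ has rows $c_1,\dots,c_p$. At each multiple of the period $T>0$, one sampler transmits the current value of its output. It keeps its turn until a transmission succeeds, and the turn then passes cyclically to the next sampler.

We number the receptions by $k\in\N$. Reception $k$ comes from the sampler $i_k\in\{1,\dots,p\}$ with $i_k\equiv k+1\pmod p$. It takes place at time $t_k=s_kT$, where
\[
s_0=0,\qquad s_{k+1}=s_k+1+d_k,
\]
and $d_k$ is the number of dropouts that follow it. The sequence $(d_k)$ is called the \emph{pattern}.

\begin{assum}\label{as}
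The patterns are the sequences with $0\le d_k\le\bar d$, for a given $\bar d\in\N$. The pair $(A,C)$ is detectable, and $A$ is not Hurwitz.
\end{assum}

Detectability is necessary for observation, and zero gains suffice if $A$ is Hurwitz.

Fix $m\in\N$, called the \emph{memory}. The \emph{mode} at reception $k$ is
\[
v_k=(i_k,d_{k-m},\dots,d_{k-1})\in\{1,\dots,p\}\times\{0,\dots,\bar d\}^m,
\]
where $d_k=0$ for $k<0$. If $v_k=v$ and $d_k=d$, we write $c_v=c_{i_k}$ and $v\cdot d=v_{k+1}$. For $t\in[t_k,t_{k+1})$, let $\sigma(t)=\lfloor(t-t_k)/T\rfloor$ and consider the observer
\begin{equation}\label{eq:obs}
\dot{\hat x}(t)=A\hat x(t)+Bu(t)+L_{v_k}^{\sigma(t)}\bigl(y_{i_k}(t_k)-c_{i_k}\hat x(t_k)\bigr).
\end{equation}
For $m=0$, this is the observer of \citet{Tadenuma2018}. For $m>0$, it stores $m$ additional integers, but no additional measurements.

\begin{prb}\label{prb}
Find gains $L_v^d\in\R^n$ such that the error $\varepsilon=x-\hat x$ tends to zero for all initial states and all patterns.
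\end{prb}

As a benchmark, we call an \emph{estimator} any map that produces a signal $\hat x$ from the input, the pattern and the received samples. It need not be linear, finite-dimensional or causal. It is \emph{convergent} if $x(t)-\hat x(t)\to0$ for all initial states, inputs and patterns.

\section{Observer Design}\label{sec:design}

We first state the main theorem and a companion theorem on its sharpness, and then prove them. Fast sampling and concentrated samplers are treated at the end of the section.

\subsection{Main Result}

Write $\R^n=\X_+\oplus\X_-$, where $\X_+$ and $\X_-$ are the spectral subspaces of $A$ for the eigenvalues with nonnegative and negative real part, respectively. The former eigenvalues are called \emph{unstable}. Define
\begin{gather*}
F=e^{AT},\qquad \Gamma=\int_0^Te^{A\tau}\,d\tau,\qquad D=p(\bar d+1),\\
\nu=\max_i\ \dim\operatorname{span}\{c_iA^j|_{\X_+}:j\in\N\},\qquad
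m_*=\binom{\nu+D-1}{D}+D-2 .
\end{gather*}
Thus $1\le\nu\le n$, and every sampler is received at least once in any $D$ consecutive sampling instants.

We say that $T$ is \emph{resonant} if $A$ has distinct unstable eigenvalues $\alpha,\alpha'$ such that $e^{(\alpha-\alpha')T}$ is a root of unity whose order $q$ satisfies
\begin{equation}\label{eq:res}
q=1\quad\text{or}\quad\varphi(q)\le(\nu-1)^2(D-1).
\end{equation}
Such a $T$ is an integer multiple of $2\pi/(q|\alpha-\alpha'|)$. Only finitely many $q$ satisfy \eqref{eq:res}, so the resonant periods form a discrete set.

For $\lambda\in\R$, consider the LMIs
\begin{equation}\label{eq:lmi}
\begin{pmatrix}
-P_v^d+\He(X_v^dF^{1+d}-G_v^dc_v)&*\\
-(X_v^d)^\top+\lambda(X_v^dF^{1+d}-G_v^dc_v)&\ P_{v\cdot d}^{d'}-\lambda\He(X_v^d)
\end{pmatrix}\prec0,
\end{equation}
imposed for all modes $v$ and all $d,d'\in\{0,\dots,\bar d\}$. The unknowns are $n\times n$ matrices $P_v^d\succ0$ and $X_v^d$, and vectors $G_v^d\in\R^n$. The lower right block forces $X_v^d$ to be invertible. When $\Gamma$ is invertible, we set
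\begin{equation}\label{eq:gain}
K_v^d=(X_v^d)^{-1}G_v^d,\qquad L_v^0=\Gamma^{-1}K_v^0,\qquad L_v^d=\Gamma^{-1}(K_v^d-FK_v^{d-1})\quad(d\ge1).
\end{equation}
We call the memory $m$ \emph{feasible} if \eqref{eq:lmi} has a solution for every sufficiently large $\lambda$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, the following statements hold.
\begin{enumerate}
\item[(a)] Let $\Gamma$ be invertible. If \eqref{eq:lmi} holds for some $m$ and $\lambda$, then the gains \eqref{eq:gain} solve Problem~\ref{prb}. Conversely, if any convergent estimator exists, then the memory $(2D)^{2^n}$ is feasible, and so is $m_*$ when $p=1$.
\item[(b)] If $T$ is not resonant, then $\Gamma$ is invertible and the memory $m_*$ is feasible.
\item[(c)] For all $T$ outside a discrete set, $\Gamma$ is invertible and the memory $p(\nu-1)$ is feasible. If the unstable eigenvalues are real, this holds for every $T>0$.
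\end{enumerate}
\end{thm}

The main theorem of \citet{Tadenuma2018} is the first assertion of (a) for $m=0$; its gain formula also requires $\Gamma^{-1}$. The next theorem limits any improvement of (b) and (c).

\begin{thm}\label{thm:sharp}
Let $p\ge1$, $\bar d\ge1$ and $r\ge2$.
\begin{enumerate}
\item[(a)] Let $A=I_p\otimes(I_r+J_r)$ and $C=I_p\otimes e_1^\top$, so that $\nu=r$. For all sufficiently large $T$, Problem~\ref{prb} has no solution with $m<p(\nu-1)$.
\item[(b)] Fix $n\ge2$ and $T>0$. For almost every $(A,C)$ and all sufficiently large $\mu$, the least memory with which Problem~\ref{prb} is solvable for $(A+\mu I,C)$ is $n-1$.
\item[(c)] Theorem~\ref{thm:main}(b) fails for an observable plant with $\nu=r$ if the threshold $(\nu-1)^2(D-1)$ in \eqref{eq:res} is replaced by any number less than $(\nu-1)(D-1)/2$.
\end{enumerate}
\end{thm}

\begin{rem}
There are $p(\bar d+1)^{m+2}$ inequalities in \eqref{eq:lmi}, so solving them is practical only for small $m$. The proof also gives gains directly: $L_v^0=\Gamma^{-1}Fg_v$ and $L_v^d=0$ for $d\ge1$, where $g_v$ is found by linear algebra from the current mode alone.
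\end{rem}

\subsection{Proof}

We begin with the error dynamics, which are computed as in \citet{Tadenuma2018}.

\begin{lem}\label{lem:err}
For any gains, put $K_v^d=\sum_{j=0}^dF^{d-j}\Gamma L_v^j$. Then
\begin{equation}\label{eq:err}
\varepsilon(t_{k+1})=M_{v_k}^{d_k}\varepsilon(t_k),\qquad M_v^d=F^{1+d}-K_v^dc_v .
\end{equation}
The gains solve Problem~\ref{prb} if and only if all solutions of \eqref{eq:err} tend to zero.
\end{lem}

\begin{proof}
On $[t_k,t_{k+1})$ we have $\dot\varepsilon=A\varepsilon-L_{v_k}^{\sigma(t)}c_{i_k}\varepsilon(t_k)$. Hence, for $0\le j\le d_k$,
\[
\varepsilon(t_k+(j+1)T)=F\varepsilon(t_k+jT)-\Gamma L_{v_k}^jc_{i_k}\varepsilon(t_k),
\]
which gives \eqref{eq:err}. There are finitely many gains and the intervals have bounded length. Therefore $\|\varepsilon(t)\|$ is at most a fixed multiple of $\|\varepsilon(t_k)\|$ on $[t_k,t_{k+1})$.
\end{proof}

The formulas for $L_v^d$ in \eqref{eq:gain} invert the relation in Lemma~\ref{lem:err}. Thus the $K_v^d$ can be chosen freely when $\Gamma$ is invertible.

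A \emph{path} $w$ consists of a starting mode and a finite sequence of dropout counts. We write $M_w$ for the product of the matrices $M_v^d$ along $w$, with $M_w=I$ for a path of length zero. Every path is followed by some pattern from some reception $k\ge m$ on.

\begin{lem}\label{lem:lyap}
Let $K_v^d=F^{1+d}g_v$ with $g_v\in\X_+$. If $M_w\X_+=\{0\}$ for all paths $w$ of some fixed length, then the memory $m$ is feasible.
\end{lem}

\begin{proof}
In coordinates adapted to $\X_+\oplus\X_-$,
\[
M_v^d=\begin{pmatrix}\tilde M_v^d&Z_v^d\\0&F_-^{1+d}\end{pmatrix},
\]
where $F_-$ is Schur stable. Let $Q_v=\sum_w\tilde M_w^\top\tilde M_w$, summed over all paths starting at $v$. Only finitely many terms are nonzero, and
\[
Q_v=I+\sum_{d}(\tilde M_v^d)^\top Q_{v\cdot d}\tilde M_v^d .
\]
Let $Q_-=\sum_{j\ge0}(F_-^j)^\top F_-^j$ and $P_v=\operatorname{diag}(Q_v,\beta Q_-)$. Consider $(M_v^d)^\top P_{v\cdot d}M_v^d-P_v$. Its upper left block is $\preceq-I$, its off-diagonal block does not depend on $\beta$, and its lower right block is $\preceq(Z_v^d)^\top Q_{v\cdot d}Z_v^d-\beta I$. It is therefore negative definite for large $\beta$.

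Return to the original coordinates, and set $P_v^d=P_v$, $X_v^d=\lambda^{-1}P_{v\cdot d}$ and $G_v^d=X_v^dK_v^d$. As $\lambda\to\infty$, the matrix in \eqref{eq:lmi} tends to
\[
\begin{pmatrix}-P_v&*\\P_{v\cdot d}M_v^d&-P_{v\cdot d}\end{pmatrix},
\]
which is negative definite by a Schur complement.
\end{proof}

The vectors $g_v$ come from a version of the geometric construction of deadbeat observers. Let $\Y$ be a finite-dimensional real space carrying an invertible map $F$ and functionals $c_1,\dots,c_p$. For a pattern and $0\le j\le k$, define
\begin{equation}\label{eq:W}
W_k^j=\{x\in\Y:\ c_{i_l}F^{s_l-s_k}x=0\ \text{ for }k-j\le l<k\}.
\end{equation}
These subspaces decrease with $j$, and
\begin{equation}\label{eq:Wrec}
W_{k+1}^{j+1}=F^{1+d_k}(W_k^j\cap\ker c_{i_k}).
\end{equation}

\begin{lem}\label{lem:dead}
Suppose that some $c_i$ is nonzero. Suppose also that, for every pattern, $W_k^m\cap\ker c_{i_k}=\{0\}$ whenever $k\ge m$ and $c_{i_k}\ne0$. Then there exist $g_v\in\Y$ such that the product of the maps $F^{1+d}(I-g_vc_v)$ along any path of length $m+p$ is zero.
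\end{lem}

\begin{proof}
For $k\ge m$, the chain $\Y=W_k^0\supset\dots\supset W_k^m$ depends only on $v=v_k$. If $c_v=0$, take $g_v=0$. Otherwise, let $j_0\le m$ be the largest index with $c_vW_k^{j_0}\ne\{0\}$, and take $g_v\in W_k^{j_0}$ with $c_vg_v=1$. We claim that, for all $j$,
\begin{equation}\label{eq:flag}
(I-g_vc_v)W_k^j\subset W_k^j\cap\ker c_v .
\end{equation}
This is clear if $c_v$ vanishes on $W_k^j$ or if $g_v\in W_k^j$. For $j\le m$, one of these cases applies. If $j>m$ and $c_vW_k^j\neq\{0\}$, then $W_k^j=W_k^m$, because the hypothesis gives $\dim W_k^m\le1$. This proves \eqref{eq:flag}.

By \eqref{eq:Wrec} and \eqref{eq:flag}, the $j+1$ maps starting at reception $k$ send $\Y$ into $W_{k+j+1}^{j+1}$. This subspace is zero if $j\ge m$ and $c_{i_{k+j}}\ne0$, which happens for some $j\le m+p-1$.
\end{proof}

A \emph{window} of length $N$ is a block of receptions $k,\dots,k+N-1$ of a pattern. Its \emph{rows} are the functionals $c_{i_l}F^{s_l-s_k}|_{\X_+}$ for $k\le l<k+N$. Its rank and kernel are those of its rows. Lemmas~\ref{lem:lyap} and~\ref{lem:dead}, with $\Y=\X_+$, give the following criterion.

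\begin{cor}\label{cor:window}
If every window of length $m+1$ has zero kernel, then the memory $m$ is feasible.
\end{cor}

A nonzero $x\in\X_+$ is called \emph{hidden} if, for some pattern, $c_{i_k}F^{s_k}x=0$ for all $k$. In that case the initial states $x$ and $0$ produce the same data for $u=0$, while $e^{At}x$ does not tend to zero. A hidden state therefore excludes every convergent estimator.

The next proposition bounds the length of a window with nonzero kernel. The pigeonhole idea is that of \citet{Babaali2003}. We count kernels rather than switching words, which keeps the bound doubly exponential.

\begin{prop}\label{prop:pigeon}
Suppose that no state is hidden. For $0\le r\le\dim\X_+$, every window of length $N_r=(2D)^{2^r-1}$ has rank at least $r$.
\end{prop}

\begin{proof}
The case $r=0$ is trivial. Assume the claim up to some $r<\dim\X_+$, and suppose that a window of length $N_{r+1}$, starting at $k$, has rank at most $r$. Its kernel $W$ is nonzero. Put $H=(2D)^{2^{r+1}-2}$. Since $N_r+pH\le(1+p)H\le N_{r+1}$, the window contains the $H+1$ subwindows of length $N_r$ that start at $l=k,k+p,\dots,k+pH$. Each has rank exactly $r$, so its kernel is $F^{s_l-s_k}W$.

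By the induction hypothesis, the row space of each subwindow has a basis whose $j$th member is among the first $N_j$ rows. This member is $c_iF^s|_{\X_+}$ for some $i$ and some $0\le s<(\bar d+1)N_j$, which leaves at most $DN_j\le(2D)^{2^j}$ possibilities. Hence at most $\prod_{j=1}^r(2D)^{2^j}=H$ kernels can occur. Two of the subwindows, starting at $l<l'$, thus have the same kernel $W'\neq\{0\}$.

It follows that $F^{s_{l'}-s_l}W'=W'$. Also, $c_{i_j}F^{s_j-s_l}$ vanishes on $W'=F^{s_l-s_k}W$ for $l\le j<l'$. Since $p$ divides $l'-l$, repeating $d_l,\dots,d_{l'-1}$ forever gives an infinite sequence of receptions whose rows all vanish on $W'$. Moving the time origin to the first of them that comes from sampler~1 produces a hidden state, a contradiction.
\end{proof}

Looking at one sampler at a time gives a much smaller bound. We encode ``one of these samples is zero'' by a product, as is done in hybrid system identification \citep{Vidal2003}.

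\begin{lem}\label{lem:prod}
Let $x$ belong to the kernel of a window of length $m_*+1$. For every $i$, the sequence $c_iF^sx$ has a zero among any $D$ consecutive values of $s\in\N$.
\end{lem}

\begin{proof}
Let $b=\binom{\nu+D-1}{D}$. The functionals $c_iF^j|_{\X_+}$ span a space of dimension at most $\nu$. The products of $D$ of them therefore span a space of polynomial functions of dimension at most $b$. This space is invariant under composition with $F$, and it contains
\[
h(z)=\prod_{j=0}^{D-1}c_iF^jz .
\]
By the Cayley--Hamilton theorem, each $h\circ F^s$ is a linear combination of $h,h\circ F,\dots,h\circ F^{b-1}$.

Count sampling instants from the start of the window. Its $b+D-1$ receptions include all those at the instants $0,\dots,b+D-2$. For $0\le s<b$, one of the instants $s,\dots,s+D-1$ is a reception from sampler $i$, so $h(F^sx)=0$. Hence $h(F^sx)=0$ for all $s\in\N$.
\end{proof}

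The next lemma is the key to Theorem~\ref{thm:main}(b). It combines averaging over Galois conjugates, familiar from \citet{Cassels1969}, with the trace bound on the rank that is used for design matrices by \citet{Barak2011}. The related counts of zeros by \citet{Evertse1999} and \citet{Canetti2000} lead to bounds that are at least exponential in the number of terms, whereas the bound below is quadratic.

\begin{lem}\label{lem:galois}
Let $\zeta_1,\dots,\zeta_r$ be distinct $N$th roots of unity, and let $R\subset\{0,\dots,N-1\}$ have $\delta N>0$ elements. Suppose that $\sum_ja_j\zeta_j^s=0$ for all $s\in R$, for some nonzero $a\in\mathbb C^r$. Then, for some $j\ne l$, the order $q$ of $\zeta_l/\zeta_j$ satisfies
\[
\varphi(q)\le(r-1)^2\,\frac{1-\delta}{\delta}.
\]
\end{lem}

\begin{proof}
Clearly $r\ge2$. Let $\psi(\zeta)=N^{-1}\sum_{s\in R}\zeta^s$. We have $\psi(1)=\delta$, and Parseval's identity gives
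\begin{equation}\label{eq:pars}
\sum_{\zeta^N=1,\ \zeta\ne1}|\psi(\zeta)|^2=\delta(1-\delta).
\end{equation}
For $u\in(\mathbb Z/N\mathbb Z)^\times$, let $V_u=(\zeta_j^{us})_{s\in R,\,1\le j\le r}$. The matrix $V_1$ has rank at most $r-1$. So does $V_u$, since it is the image of $V_1$ under an automorphism of the $N$th cyclotomic field.

The Hermitian matrix $H_u=N^{-1}\overline{V}_u^{\top}V_u$ has entries $\psi((\zeta_l/\zeta_j)^u)$, trace $r\delta$ and at most $r-1$ nonzero eigenvalues. By the Cauchy--Schwarz inequality, its squared Frobenius norm is at least $r^2\delta^2/(r-1)$. Subtracting the contribution $r\delta^2$ of the diagonal, we obtain
\begin{equation}\label{eq:off}
\sum_{j\ne l}\bigl|\psi((\zeta_l/\zeta_j)^u)\bigr|^2\ge\frac{r\delta^2}{r-1}.
\end{equation}
Let $q_{jl}>1$ be the order of $\zeta_l/\zeta_j$. As $u$ varies, $(\zeta_l/\zeta_j)^u$ runs equally often through each of the $\varphi(q_{jl})$ primitive $q_{jl}$th roots of unity. Averaging \eqref{eq:off} over $u$ and using \eqref{eq:pars} gives
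\[
\frac{r\delta^2}{r-1}\le\sum_{j\ne l}\frac{\delta(1-\delta)}{\varphi(q_{jl})}\le\frac{r(r-1)\,\delta(1-\delta)}{\min_{j\ne l}\varphi(q_{jl})},
\]
which is the claim.
\end{proof}

\begin{prop}\label{prop:res}
Let $x\in\X_+$ be such that $c_ie^{At}x$ is not identically zero. If $f(s)=c_iF^sx$ has a zero among any $D$ consecutive values of $s\in\N$, then $T$ is resonant.
\end{prop}

\begin{proof}
We have $f(s)=\sum_ja_j(s)z_j^s$ with $z_j=e^{\alpha_jT}$. Here the $\alpha_j$ are distinct unstable eigenvalues, the $a_j$ are nonzero polynomials, and there are between $1$ and $\nu$ terms. If two of the $z_j$ coincide, then $T$ is resonant with $q=1$. Assume therefore that they are distinct.

Take $N$ and $R$ from Lemma~\ref{lem:sml}. The hypothesis gives $\delta=|R|/N\ge1/D$. For $s\in R$ and all large $l$,
\[
0=f(s+Nl)=\sum_{\xi}\Bigl(\sum_{j:\,z_j^N=\xi}a_j(s+Nl)z_j^s\Bigr)\xi^l .
\]
The sequences $l^e\xi^l$ for distinct pairs $(e,\xi)$ with $\xi\neq0$ are linearly independent on every tail of $\N$. Hence each inner sum is the zero polynomial in $l$.

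Consider the indices $j$ with $z_j^N=z_1^N$. Let $e$ be the largest degree of their polynomials, and let $a_{j,e}$ be the coefficient of degree $e$ in $a_j$. Extracting the coefficient of $l^e$ gives
\[
\sum_{j:\,z_j^N=z_1^N}a_{j,e}\,(z_j/z_1)^s=0\qquad(s\in R).
\]
By Lemma~\ref{lem:galois}, the ratio of two of these $z_j$ has an order $q$ with $\varphi(q)\le(\nu-1)^2(D-1)$.
\end{proof}

All the ingredients of the main theorem are now in place.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For the first assertion we follow \citet{Tadenuma2018}. With $G_v^d=X_v^dK_v^d$, the matrix in \eqref{eq:lmi} equals
\begin{equation}\label{eq:split}
\begin{pmatrix}-P_v^d&0\\0&P_{v\cdot d}^{d'}\end{pmatrix}
+\He\left(\begin{pmatrix}I\\\lambda I\end{pmatrix}X_v^d\begin{pmatrix}M_v^d&-I\end{pmatrix}\right).
\end{equation}
Evaluating it on the vectors $(z,M_v^dz)$ gives $(M_v^d)^\top P_{v\cdot d}^{d'}M_v^d\prec P_v^d$. There are finitely many such inequalities, so $\varepsilon(t_k)^\top P_{v_k}^{d_k}\varepsilon(t_k)$ decreases geometrically, and Lemma~\ref{lem:err} applies.

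Conversely, if a convergent estimator exists, then no state is hidden. By Proposition~\ref{prop:pigeon} and Corollary~\ref{cor:window}, the memory $(2D)^{2^n}$ is feasible. Now let $p=1$, and suppose that $x\ne0$ is in the kernel of a window of length $m_*+1$. By Lemma~\ref{lem:prod}, the zeros of $c_1F^sx$, which include $s=0$, have gaps of at most $D=\bar d+1$. They are thus the reception instants of a pattern, so $x$ is hidden. This contradiction shows that $m_*$ is feasible.

(b) The matrix $\Gamma$ is singular exactly when $A$ has an eigenvalue $\alpha\ne0$ with $e^{\alpha T}=1$. In that case, the pair $\alpha,\bar\alpha$ makes $T$ resonant with $q=1$. Next, suppose that $x\ne0$ is in the kernel of a window of length $m_*+1$. By detectability, $c_ie^{At}x$ is not identically zero for some $i$. Lemma~\ref{lem:prod} and Proposition~\ref{prop:res} then show that $T$ is resonant. For nonresonant $T$, Corollary~\ref{cor:window} therefore applies.

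(c) We use the standard sensor-by-sensor decomposition \citep[see, e.g.,][]{Mitra2018}. Define the $A$-invariant subspaces
\[
\X^0=\X_+,\qquad\X^i=\{x\in\X^{i-1}:c_ie^{At}x=0\text{ for all }t\}.
\]
Detectability gives $\X^p=\{0\}$. On $\Y_i=\X^{i-1}/\X^i$, the pair $(A,c_i)$ induces an observable pair $(\bar A,\bar c)$ of some order $r\le\nu$. Suppose that $r\ge1$. For integers $0\le\tau_1<\dots<\tau_r\le(\nu-1)D$, let $\Delta(T)$ be the determinant with rows $\bar ce^{\bar A\tau_jT}$. Expanding the exponentials gives
\begin{equation}\label{eq:det}
\Delta(T)=T^{r(r-1)/2}\left(\frac{\prod_{j<l}(\tau_l-\tau_j)}{\prod_{j=0}^{r-1}j!}\det\mathcal O+O(T)\right),
\end{equation}
where $\mathcal O$ is the observability matrix of $(\bar A,\bar c)$. Thus $\Delta$ is a nonzero entire function.

We exclude the zeros of these finitely many functions and the periods for which $\Gamma$ is singular. The excluded set is discrete. It is empty if the unstable eigenvalues are real. Indeed, $A$ then has no nonzero imaginary eigenvalue, and by Rolle's theorem a nonzero real exponential polynomial of order $r$ with real exponents has at most $r-1$ real zeros.

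Let $m=p(\nu-1)$. If $i_k=i$, the receptions $k-m,\dots,k$ include $\nu$ from sampler $i$, and they span at most $(\nu-1)D$ periods. Hence Lemma~\ref{lem:dead} applies to each nonzero $\Y_i$, with the functional $\bar c$ for sampler $i$ and zero functionals for the other samplers. For a mode $v$ of sampler $i$, let $g_v\in\X^{i-1}$ represent the vector given by that lemma. If $\Y_i=\{0\}$, let $g_v=0$. Put $K_v^d=F^{1+d}g_v$.

Now fix $i$, and let $v$ be a mode of sampler $j$. If $j<i$, then $c_v$ vanishes on $\X^{i-1}$. If $j>i$, then $g_v\in\X^i$. If $j=i$, then $g_v\in\X^{i-1}$ and $c_v$ vanishes on $\X^i$. In all cases $M_v^d$ preserves $\X^{i-1}$ and $\X^i$. On $\Y_i$ it induces $F^{1+d}$ for $j\ne i$, and the map of Lemma~\ref{lem:dead} for $j=i$. Therefore $M_w\X^{i-1}\subset\X^i$ for every path of length $m+p$. Every path of length $p(m+p)$ then annihilates $\X_+$, and Lemma~\ref{lem:lyap} completes the proof.
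\end{proof}

The last construction also works without a bound on the dropouts.

\begin{cor}
Let $(A,C)$ be detectable, and allow arbitrary $d_k\in\N$ in the patterns and modes. For all $T$ outside a countable set, Problem~\ref{prb} has a solution with memory $p(n-1)$. No period is excluded if all eigenvalues of $A$ are real.
\end{cor}

\begin{proof}
Repeat the construction in (c) with $\X^0=\R^n$ and with $n$ in place of $\nu$, and exclude the zeros of \eqref{eq:det} for all tuples of distinct integers. Neither \eqref{eq:err} nor Lemma~\ref{lem:dead} uses the bound $\bar d$. After $p(m+p)$ receptions, the error lies in the unobservable subspace $\X^p$. From then on, the correction term in \eqref{eq:obs} vanishes, and the error decays by detectability.
\end{proof}

\subsection{Sharpness}

To bound the memory from below, we find errors on which no gain can act. The recursion in the next lemma is dual to the one that \citet{Picchiotti2026} use to relate fixed-time and arbitrarily fast stabilization. For an $A$-invariant subspace $\Y\subset\R^n$, let $W(v)$ denote the subspace $W_k^m$ in \eqref{eq:W} when $v_k=v$.

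\begin{lem}\label{lem:lower}
Suppose that, for every mode $v'$,
\begin{equation}\label{eq:sustain}
\{0\}\ne W(v')=\sum_{(v,d):\ v\cdot d=v'}F^{1+d}\bigl(W(v)\cap\ker c_v\bigr).
\end{equation}
Then, for all sufficiently large $\mu$ and any vectors $K_v^d$, the recursion \eqref{eq:err} for $(A+\mu I,C)$ has a solution that does not tend to zero.
\end{lem}

\begin{proof}
There is a constant $\kappa$ such that each $x\in W(v')$ can be written as $x=\sum F^{1+d}x_{v,d}$, with $x_{v,d}\in W(v)\cap\ker c_v$ and $\sum\|x_{v,d}\|\le\kappa\|x\|$. Replacing $A$ by $A+\mu I$ leaves the subspaces unchanged and multiplies $x_{v,d}$ by $e^{-\mu(1+d)T}$. For large $\mu$, we may thus take $\kappa=1$.

Since $c_vx_{v,d}=0$, we have $F^{1+d}x_{v,d}=M_v^dx_{v,d}$, whatever the gains. Iterating $N$ times gives $x=\sum_wM_wx_w$ and $\sum_w\|x_w\|\le\|x\|$. Here $w$ runs over paths of length $N$, and $x_w\in W(v)$ if $w$ starts at $v$. Consequently, for every $N$, some path $w$ of length $N$ with starting mode $v$ satisfies
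\begin{equation}\label{eq:big}
\bigl\|M_w|_{W(v)}\bigr\|\ge1.
\end{equation}

Let $E(v)$ be the span of the errors $\varepsilon(t_k)$ with $k\ge m$ and $v_k=v$, over all initial errors and patterns. Then $M_v^dE(v)\subset E(v\cdot d)$. We claim that $W(v)\subset E(v)$. Any mode $v$ of sampler $i_m$ equals $v_m$ for some pattern. For $x\in W(v)$, the initial error $F^{-s_m}x$ makes the first $m$ correction terms vanish, so $\varepsilon(t_m)=x$. By \eqref{eq:sustain}, the inclusion passes from the modes of one sampler to those of the next. This proves the claim.

Suppose that all solutions of \eqref{eq:err} tend to zero. Then $M_w|_{E(v)}\to0$ along every infinite path from $v$. By K\"onig's lemma, there is an $N$ such that every path of length $N$, from any mode $v$, has a nonempty initial segment $w$ with $\|M_w|_{E(v)}\|\le1/2$. Cutting long paths into such segments shows that $\|M_w|_{E(v)}\|\to0$ uniformly as the length grows. This contradicts \eqref{eq:big}.
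\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $v'=v_k$ with $k>m$. The terms in \eqref{eq:sustain} correspond to the possible values $d$ of the forgotten count $d_{k-m-1}$. By \eqref{eq:Wrec}, they are the subspaces $W(v')\cap\ker\ell_d$, where
\[
\ell_d=c_{i_{k-m-1}}F^{s_{k-m}-s_k-1-d}.
\]
Hence \eqref{eq:sustain} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $W(v')\ne\{0\}$ and $\ell_0$ vanishes on $\Y$;
\item[(ii)] $\dim W(v')=2$, and $\ell_0,\ell_1$ are linearly independent on $W(v')$.
\end{enumerate}

(a) A gain may ignore part of its memory, so it suffices to treat $m=p(r-1)-1$. First consider $A_0=I_p\otimes J_r$ with period $1$, and let $\Y$ be its first block. On $\Y$, the rows $c_2,\dots,c_p$ vanish. Any $r$ functionals $c_1e^{A_0s}$ with distinct $s$ are independent on $\Y$, by the Vandermonde determinant.

Exactly $r-1$ of the receptions $k-m-1,\dots,k-1$ come from sampler~1. If the oldest is among them, then (ii) holds. Otherwise (i) holds. Lemma~\ref{lem:lower} thus applies to $A_0+\mu I$. Finally, $S=I_p\otimes\operatorname{diag}(1,T,\dots,T^{r-1})$ satisfies $Se^{AT}S^{-1}=e^{A_0+TI}$ and $CS^{-1}=C$. The claim follows by taking $\mu=T$.

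(b) For almost every $(A,C)$, any $n$ rows $c_{j_1}F^{\tau_1},\dots,c_{j_n}F^{\tau_n}$ with distinct integers $\tau_1,\dots,\tau_n$ are independent. Indeed, each of the countably many determinants is real analytic in $(A,C)$, and it is nonzero at $A=J_n$, $c_1=\dots=c_p=e_1^\top$. For such a pair, (ii) holds with $\Y=\R^n$ and $m=n-2$, which gives the lower bound. The independence is preserved by the shift $A+\mu I$, so every window of length $n$ has zero kernel. Since $\Gamma$ is invertible for large $\mu$, Corollary~\ref{cor:window} and Theorem~\ref{thm:main}(a) give a solution with memory $n-1$.

(c) Let $(A_0,c)$ be a real observable pair of order $r$ with eigenvalues $\sqrt{-1}\,(j-(r+1)/2)$, $j=1,\dots,r$. Put $A=I_p\otimes A_0$ and $C=I_p\otimes c$. By Bertrand's postulate, there is a prime $q$ with $(r-1)D/2<q\le(r-1)D$. Let $T=2\pi/q$. As $q>p(r-1)$, the number $e^{(\alpha-\alpha')T}$ has order $q$ for all distinct eigenvalues $\alpha,\alpha'$. Moreover,
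\[
\varphi(q)=q-1\ge\frac{(r-1)D-1}{2}\ge\frac{(r-1)(D-1)}2 .
\]
Thus $T$ would not be resonant under the lowered threshold.

Since $p(r-1)\le q\le p(r-1)(\bar d+1)$, we can choose $p(r-1)$ dropout counts with $\sum(1+d_k)=q$. Repeat them periodically. Sampler~1 is then received at the times $\theta_l+2\pi\N$, for some $\theta_1,\dots,\theta_{r-1}$. The nonzero function $\prod_{l=1}^{r-1}\sin((t-\theta_l)/2)$ is an output of $(A_0,c)$ and vanishes at all these times. Its initial state, placed in the first block, is hidden. Hence no convergent estimator exists.
\end{proof}

\subsection{Fast Sampling}

\citet{Tadenuma2018} observed numerically that shortening $T$ did not always make their LMIs easier to solve. The next proposition shows that infeasibility cannot persist as $T\to0$.

\begin{prop}
Let $(A,C)$ be detectable and $|\lambda|>1$. There is an $h_*>0$, depending only on $A$, $C$ and $\lambda$, such that \eqref{eq:lmi} has a solution with $m=0$ whenever $(\bar d+1)T\le h_*$.
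\end{prop}

\begin{proof}
By detectability, there is a $P\succ0$ with $x^\top PAx<0$ for all nonzero $x\in\ker C$. Read sampler indices cyclically, and let $a_{ij}=(j-i)\bmod p\in\{0,\dots,p-1\}$. For $\eta>0$, define
\[
U_i=I-\eta P^{-1}c_i^\top c_i,\qquad P_i=P+\frac{2\eta}{p}\sum_ja_{ij}c_j^\top c_j .
\]
The difference $a_{i+1,j}-a_{ij}$ is $p-1$ for $j=i$ and $-1$ otherwise. Also, $c_jU_i=c_j-\eta(c_jP^{-1}c_i^\top)c_i$. It follows that
\[
U_i^\top P_{i+1}U_i-P_i=C^\top\bigl(-(2\eta/p)I+O(\eta^2)\bigr)C .
\]
Fix $\eta$ so small that, for all $i$, this matrix is $\preceq-(\eta/p)C^\top C$ and $P_{i+1}\prec\lambda^2P_i$.

With $h=(1+d)T$ and $K_i^d=\eta e^{Ah}P^{-1}c_i^\top$, we have $M_i^d=e^{Ah}U_i$ and
\begin{equation}\label{eq:fast}
(M_i^d)^\top P_{i+1}M_i^d-P_i\preceq-(\eta/p)C^\top C+hS_i+O(h^2),
\end{equation}
where $S_i=U_i^\top\He(P_{i+1}A)U_i$. For nonzero $x\in\ker C$, we have $x^\top S_ix=2x^\top PAx<0$. Hence $S_i\preceq\beta C^\top C-\gamma I$ for some $\beta,\gamma>0$. The right-hand side of \eqref{eq:fast} is therefore negative definite on some interval $0<h\le h_*$.

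Set $P_i^d=P_i$. We have shown that $\operatorname{diag}(-P_i,P_{i+1})$ is negative definite on the vectors $(z,M_i^dz)$ and on the vectors $(\lambda z,-z)$. Lemma~\ref{lem:elim} gives an $X_i^d$ that makes \eqref{eq:split} negative definite. Take $G_i^d=X_i^dK_i^d$.
\end{proof}

\subsection{Concentrated Samplers}

Suppose now that every packet carries the whole vector $y$. A mode is then a list of $m$ dropout counts. The row $c_v$ is replaced by $C$ in \eqref{eq:obs} and \eqref{eq:lmi}, and $L_v^d$ and $G_v^d$ are $n\times p$ matrices.

\begin{cor}
For concentrated samplers, Theorem~\ref{thm:main} holds with $D=\bar d+1$ and with the memories
\[
\binom{n+\bar d}{\bar d+1}+\bar d-1\ \text{ in (a)},\qquad m_*\ \text{ in (b)},\qquad\nu-1\ \text{ in (c)}.
\]
\end{cor}

\begin{proof}
Lemmas~\ref{lem:err} and~\ref{lem:lyap} and the sufficiency argument are unchanged. To recover Corollary~\ref{cor:window}, apply the choice of $g_v$ in Lemma~\ref{lem:dead} to $c_1$ and the chain $(W_k^j)_{j\le m}$, then to $c_2$ and the chain $(W_k^j\cap\ker c_1)_{j\le m}$, and so on. The product of the resulting maps has the form $I-gC$, where the columns of $g$ lie in $\X_+$. It sends $W_k^j$ into $W_k^j\cap\ker C$ for $j\le m$. If all windows of length $m+1$ have zero kernel, then $m+1$ steps annihilate $\X_+$.

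For (a), one of the vectors $CF^sx,\dots,CF^{s+\bar d}x$ is zero exactly when all products $\prod_{l=0}^{\bar d}c_{j_l}F^{s+l}x$ vanish. These are forms of degree $\bar d+1$ in $n$ variables, evaluated at $F^sx$. The proof of Lemma~\ref{lem:prod} applies to each of them with $b=\binom{n+\bar d}{\bar d+1}$, and we conclude as for $p=1$. The proof of (b) is unchanged. For (c), let $x$ be in the kernel of a window of length $\nu$. The nonvanishing of \eqref{eq:det} gives successively $x\in\X^1,\dots,x\in\X^p=\{0\}$.
\end{proof}

For $\bar d=0$, condition \eqref{eq:res} then reduces to $q=1$. This is the condition of \citet{Kalman1963}, restricted to the unstable eigenvalues.

\section{Examples}\label{sec:examples}

We first determine the exact limit of the original gains for the plant
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},\qquad\bar d=1 .
\]
Let $m=0$ and $a=e^T$. Since $(F-aI)^2=0$ and $Ce_2=0$, any gains satisfy
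\[
e_2=(2a^{-1}M^0-a^{-2}M^1)e_2 .
\]
If $a\ge1+\sqrt2$, then $2a^{-1}+a^{-2}\le1$. Iterating the identity shows that some product of each length has norm at least $1$. By the last paragraph of the proof of Lemma~\ref{lem:lower}, Problem~\ref{prb} is then unsolvable.

If $a<1+\sqrt2$, take $K^d=F^{1+d}(1\ \ \gamma)^\top$, so that $M^d=F^{1+d}e_2\,(-\gamma\ \ 1)$. Products of these rank-one matrices are governed by the scalars
\[
(-\gamma\ \ 1)F^{1+d}e_2=a^{1+d}\bigl(1-\gamma(1+d)T\bigr).
\]
For $\gamma T=(1+a)/(1+2a)$, both scalars have modulus $a^2/(1+2a)<1$. Thus memory $0$ suffices if and only if $T<\log(1+\sqrt2)\approx0.881$. With memory $1$, the choice $\gamma=1/((1+d_{k-1})T)$ makes the error vanish from $t_2$ on, for every $T$ and every $\bar d$.

Next, we revisit the example of \citet{Tadenuma2018}, in which $\bar d=4$, $C=(I_2\ \ 0)$ and
\[
A=\begin{pmatrix}
0.05&-0.59&1.04&2.14\\
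0.57&-0.26&-0.26&-0.62\\
-1.05&1.36&-0.62&1.51\\
-1.48&-1.01&-0.35&0.09
\end{pmatrix}.
\]
The pair is observable, because the upper right $2\times2$ block of $A$ is invertible. The unstable eigenvalues form one conjugate pair with frequency $\omega\approx2.1188$. Hence $\nu=2$ and $D=10$, and a determinant \eqref{eq:det} vanishes only if $\sin(j\omega T)=0$ for some $1\le j\le10$. The original design uses $T=0.02$. By the proof of Theorem~\ref{thm:main}(c), memory $2$ is feasible for every $T$, however large, such that $\omega T/\pi$ is not a fraction with denominator at most $10$.

\section{Conclusion}

For detectable plants and bounded dropouts, and with $\Gamma$ invertible, remembering an explicit number of dropout counts turns the sufficient LMIs for round-robin observation into an exact condition. The condition holds at all nonresonant periods. Outside a discrete set of periods, the memory $p(\nu-1)$ suffices, and it is optimal in the worst case when $\bar d\ge1$. We do not claim that the larger bounds $(2D)^{2^n}$ and $m_*$ are optimal, and the resonance threshold is determined only up to a factor of $2(\nu-1)$. Sensitivity to measurement noise has not been considered.

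\begin{thebibliography}{99}

\bibitem[Babaali and Egerstedt(2003)]{Babaali2003}
Babaali, M., and Egerstedt, M. (2003). Pathwise observability and controllability are decidable. \emph{42nd IEEE Conference on Decision and Control}.

\bibitem[Barak et~al.(2011)]{Barak2011}
Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{43rd ACM Symposium on Theory of Computing}.

\bibitem[Canetti et~al.(2000)]{Canetti2000}
Canetti, R., Friedlander, J., Konyagin, S., Larsen, M., Lieman, D., and Shparlinski, I. (2000). On the statistical properties of Diffie--Hellman distributions. \emph{Israel Journal of Mathematics}, 120, 23--46.

\bibitem[Cassels(1969)]{Cassels1969}
Cassels, J.W.S. (1969). On a conjecture of R.~M. Robinson about sums of roots of unity. \emph{Journal f\"ur die reine und angewandte Mathematik}, 238, 112--131.

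\bibitem[Evertse(1999)]{Evertse1999}
Evertse, J.-H. (1999). The number of solutions of linear equations in roots of unity. \emph{Acta Arithmetica}, 89, 45--51.

\bibitem[Gahinet and Apkarian(1994)]{Gahinet1994}
Gahinet, P., and Apkarian, P. (1994). A linear matrix inequality approach to $H_\infty$ control. \emph{International Journal of Robust and Nonlinear Control}, 4, 421--448.

\bibitem[Jungers et~al.(2018)]{Jungers2018}
Jungers, R.M., Kundu, A., and Heemels, W.P.M.H. (2018). Observability and controllability analysis of linear systems subject to data losses. \emph{IEEE Transactions on Automatic Control}, 63(10). arXiv:1609.05840.

\bibitem[Kalman et~al.(1963)]{Kalman1963}
Kalman, R.E., Ho, Y.C., and Narendra, K.S. (1963). Controllability of linear dynamical systems. \emph{Contributions to Differential Equations}, 1, 189--213.

\bibitem[Lech(1953)]{Lech1953}
Lech, C. (1953). A note on recurring series. \emph{Arkiv f\"or Matematik}, 2, 417--421.

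\bibitem[Lee and Dullerud(2006)]{Lee2006}
Lee, J.-W., and Dullerud, G.E. (2006). Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica}, 42(2), 205--218.

\bibitem[Lee and Khargonekar(2009)]{Lee2009}
Lee, J.-W., and Khargonekar, P.P. (2009). Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Transactions on Automatic Control}, 54(3), 424--437.

\bibitem[Mitra and Sundaram(2018)]{Mitra2018}
Mitra, A., and Sundaram, S. (2018). Distributed observers for LTI systems. \emph{IEEE Transactions on Automatic Control}, 63(11), 3689--3704.

\bibitem[Park and Sahai(2013)]{Park2013}
Park, S.Y., and Sahai, A. (2013). Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

\bibitem[Picchiotti et~al.(2026)]{Picchiotti2026}
Picchiotti, F., Alves Lima, T., and Girard, A. (2026). Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455.

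\bibitem[Sakha and Kamalapurkar(2026)]{Sakha2026}
Sakha, M.S., and Kamalapurkar, R. (2026). Switching observers for linear systems: Beyond individual observability. arXiv:2608.10298.

\bibitem[Sferlazza et~al.(2021)]{Sferlazza2021}
Sferlazza, A., Tarbouriech, S., and Zaccarian, L. (2021). State observer with Round-Robin aperiodic sampled measurements with jitter. \emph{Automatica}, 129, 109573.

\bibitem[Tadenuma et~al.(2018)]{Tadenuma2018}
Tadenuma, T., Ogura, M., and Sugimoto, K. (2018). Sampled-data state observation over lossy networks under round-robin scheduling. arXiv:1810.00318.

\bibitem[Vidal et~al.(2003)]{Vidal2003}
Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. \emph{42nd IEEE Conference on Decision and Control}.

\bibitem[Wang et~al.(2011)]{Wang2011}
Wang, L.Y., Li, C., Yin, G.G., Guo, L., and Xu, C.-Z. (2011). State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. \emph{IEEE Transactions on Automatic Control}, 56(11), 2639--2654.

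\end{thebibliography}

\end{document}
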